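\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{On the Amortized Communication Complexity of\\ Secure Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data, Prabhakaran and Prabhakaran proved a lower bound for each link of a
perfectly secure 3-party protocol in which Alice and Bob hold inputs, Charlie
learns a function of them, and any one party may be passively corrupt. Their
bounds survive amortization, and they showed them to be tight for several
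specific functions.

We show that, as amortized bounds, they are tight up to a universal constant
for \emph{every} deterministic function $f:\X\times\Y\to\Z$. For any
$t\ge(|\X||\Y|)^3$, a single perfectly secure protocol for $t$ instances comes
within a constant factor of their bounds, maximized over full-support input
distributions, on all three links at once. Suppose also that $f$ satisfies
their two connectivity conditions, as every Boolean function of both inputs
does. Then the protocol is within a constant factor of optimal, in the entropy
of each link and in randomness, under every full-support input distribution. In
particular, a function from $n$ bits to $m$ bits costs $O(n+m)$ bits per
instance in exponentially large batches, whatever its circuit size. As in their
model, the parties are computationally unbounded.

For independent memoryless inputs, with error and leakage that need only vanish
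as $t$ grows, we replace the constant factor by an additive term
$2\log|\Z|$. In that model, this determines the rate region of every Boolean
function to within two bits per link.
\end{abstract}

\section{Introduction}

Three parties joined by private links can compute any function with perfect
security against one passively corrupt party \cite{BGW88,CCD88}. The classical
protocols pay for every gate of a circuit, and it is a long-standing question
how much of this cost is necessary.

Data, Prabhakaran and Prabhakaran \cite{DPP14} studied this question in a
minimal model. Alice holds $x$, Bob holds $y$, Charlie is to learn $f(x,y)$,
and the parties may interact freely. They proved a lower bound for each of the
three links, valid for every $f$. For some functions, such as group addition
and remote oblivious transfer, one protocol meets all three bounds. They called
a protocol that is optimal on every link \emph{communication-ideal}, and asked
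which functions have one. They also asked for an explicit Boolean function that
forces Charlie to communicate much more than the input length.

Their bounds scale with the number of instances, but they are never more than
linear in the input length. For an arbitrary function, the known upper bounds
are considerably larger: quasipolynomial for one instance \cite{BPP26}, and
quadratic per instance for a large batch. This leaves room for much stronger
bounds of the same kind, perhaps from better information inequalities.

We show that no such bounds exist. After amortization, the bounds of
\cite{DPP14} give the worst-case cost of every link, for every deterministic
function, up to a universal constant.

\subsection{Results and Techniques}

Write $\lambda_{12},\lambda_{23},\lambda_{31}$ for the basic lower bounds of
\cite{DPP14} on the Alice--Bob, Bob--Charlie and Charlie--Alice links, each
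maximized over full-support input distributions (Section~\ref{sec:prelim}). We
prove the following.

\begin{itemize}
\item For every $f$ and $t\ge(|\X||\Y|)^3$, there is a perfectly secure
protocol for $t$ instances that sends $O(t\lambda_e)$ bits on each link $e$
(Theorem~\ref{thm:main}). The constant is universal, although the three
$\lambda_e$ can be of very different sizes. If $f$ satisfies Conditions 1 and~2
of \cite{DPP14}, the protocol is communication-ideal and randomness-optimal up
to a constant factor, for every full-support input distribution
(Theorems~\ref{thm:main} and~\ref{thm:rand}).

\item For fixed $\eps>0$, any function from $n$ bits to $m$ bits can be
evaluated with perfect security on $t\ge 2^{(1+\eps)n}$ inputs using
$O(t(n+m))$ bits. The inputs and outputs may be divided among the three parties
in any way (Corollary~\ref{cor:rate}). No setup is assumed, and the messages
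that distribute randomness are counted.

\item For independent memoryless inputs and asymptotic security, the rates
$H(X,Y|Z)$, $H(Y)$ and $H(X)$ are necessary on the three links. They are also
simultaneously sufficient, up to an additive $2\log|\Z|$
(Theorem~\ref{thm:asym}). Hence, in this relaxed model, no Boolean function
forces Charlie to communicate more than four bits per instance beyond the input
length.
\end{itemize}

All the results concern deterministic functions, one passive corruption,
computationally unbounded parties and large batches. They do not bound the cost
of a single instance. The universal constant is large, and we have not tried to
reduce it.

The perfectly secure protocol has three ingredients.

\begin{itemize}
\item \emph{Peeling.} A large batch contains many equal inputs, and it is
enough to evaluate $f$ once for each group of them. The obstacle is that the
sizes of these groups are secret. However, among any $B$ strings over a
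$q$-letter alphabet, some $\lceil B/q\rceil$ agree in their next letter. After
one secret shuffle of the batch, we repeatedly announce a random subset of
\emph{exactly} this size that agrees in the next letter, and we keep the letter
itself secret. The sizes of all the announced sets are fixed in advance, so the
announcements form a uniformly random partition. Each step makes progress on a
constant fraction of the strings it touches, so the total work is linear.

\item \emph{Shuffles with short descriptions.} Choosing the random subset takes
another shuffle. A uniform permutation has a description of about $B\log B$
bits, which would bring back the quadratic cost. But this shuffle acts only on
words over a constant-size alphabet, and for such words a permutation described
by $O(B)$ bits can mix perfectly.

\item \emph{Balancing the links.} The long parts of the inputs never enter the
joint computation. The parties who know them use them to arrange the instances
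in blocks, and the cost of doing so falls on links that must be expensive
anyway.
\end{itemize}

\subsection{Related Work}

The non-interactive version of the model is due to Feige, Kilian and Naor
\cite{FKN94}. There, one instance of a Boolean function of two $n$-bit inputs
can require $3n-O(\log n)$ bits \cite{FKN94,AHMS20}. The general upper bound
was $O(2^{n/2})$ \cite{BIKK14} until Ball, Podolskii and Prior \cite{BPP26}
reduced it to $n^{O(\log n)}$. With interaction, any \emph{one} link can be made
linear by having the opposite party deal a one-time truth table
\cite{IKMOP13}, but the other two links are then exponential.

Evaluating many copies of a function by sorting is an old idea in circuit
complexity \cite{Pau76}; see also \cite{HR24}. With an optimal sorting network
\cite{AKS83}, it gives a perfectly secure protocol using $O(n(n+m))$ bits per
instance. Three-party radix sort \cite{AHI22} also costs on the order of $n^2$
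bits per instance at these batch sizes. We know of no published linear bound
for arbitrary functions. Applebaum and Arkis \cite{AA18} obtained constant rate
for conditional disclosure of long secrets, which is a weaker primitive,
amortized over a single pair of inputs.

Several of our tools are borrowed. Shuffling by three permutations, each known
to two parties, is from Laur, Willemson and Zhang \cite{LWZ11}. Hamada et al.\
\cite{HKI12} used an initial shuffle to make data-dependent announcements safe.
They announce the outcomes of comparisons, whereas a peeling step reads only a
constant number of bits of each key. The use of Carath\'eodory's theorem to
shrink a sample space appears in \cite{KM94} and, for group actions, in
\cite{AL13}.

Asymptotic security was studied for the modulo-two sum in \cite{LA14,DDMP14},
and general lower bounds for it appear in the journal version \cite{DPP16} of
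\cite{DPP14}. Our contribution in that model is the protocol. We include a
proof of the lower bound only for completeness. The protocol hides a histogram
with dummy records, as in \cite{MG18}, and saves randomness by sampling a short
list of permutations, in the manner of \cite{Ahl78}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are to base 2. Alice, Bob and Charlie are parties 1, 2 and 3. The
transcript on link $e\in\{12,23,31\}$ is $M_e$. We write $M_1=(M_{12},M_{31})$,
and similarly $M_2$ and $M_3$. For $f:\X\times\Y\to\Z$ on finite sets, $f^t$
applies $f$ to each of $t$ pairs of inputs. A permutation acts on a word by
moving its entries.

\paragraph{Secure Computation.}
We use the model of \cite{DPP14}. The parties begin with no shared randomness.
They are computationally unbounded, may sample from arbitrary distributions,
and send prefix-free messages. A protocol is \emph{perfectly secure} if the
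output is always correct and the distribution of each party's view depends only
on that party's own input and output. This agrees with the definition in
\cite{DPP14} for every full-support input distribution. The \emph{randomness}
$\rho(\Pi)$ of a protocol $\Pi$ is the entropy of its transcripts and output,
conditioned on the inputs.

\paragraph{Normal Form and Classes.}
A function is in \emph{normal form} if it is onto and its table has no two
equal rows and no two equal columns. This loses no generality, since the
parties can merge equivalent inputs locally. We assume normal form in
Theorems~\ref{thm:main}--\ref{thm:rand}.

Join each $x\in\X$ to all the values $f(x,y)$, $y\in\Y$. The components of this
bipartite graph divide $\X$ into \emph{row classes} $\X_1,\dots,\X_I$. Define
the \emph{column classes} $\Y_1,\dots,\Y_J$ in the same way, and let
$\Z_{ij}=f(\X_i\times\Y_j)$. The output $f(x,y)$ determines the class $i(x)$ of
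$x$ and the class $j(y)$ of $y$.

We call $f$ \emph{connected} if $I=J=1$. These are Conditions 1 and 2 of
\cite{DPP14}. A Boolean function that depends on both inputs is connected: two
row classes would have disjoint sets of outputs, making every row constant, and
likewise for columns.

\paragraph{The Known Lower Bounds.}
The \emph{residual information} $RI(U;V)$ is $I(U;V)$ minus the entropy of the
component containing $(U,V)$ in the bipartite graph of its support. For a
full-support distribution $p$ of $(X,Y)$, with $Z=f(X,Y)$, put
\begin{align*}
\beta_{12}(p)&=\max\{RI(X;Z),RI(Y;Z)\}+H(X,Y|Z),\\
\beta_{23}(p)&=\max\{RI(X;Z),RI(X;Y)\}+H(Y,Z|X),\\
\beta_{31}(p)&=\max\{RI(Y;Z),RI(X;Y)\}+H(X,Z|Y).
\end{align*}
Let $\lambda_e=\sup_p\beta_e(p)$, where $p$ ranges over full-support
distributions.

\begin{fact}[{\cite[Theorems 1, 2 and 6]{DPP14}}]\label{fact:lb}
Let $f$ be in normal form, let $\Pi$ be a perfectly secure protocol for $f^t$,
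and let $e$ be a link.
\begin{enumerate}
\item On some input, the expected number of bits on link $e$ is at least
$t\lambda_e$.
\item If $f$ is connected, then $H(M_e)\ge t\lambda_e$ and
$\rho(\Pi)\ge t\lambda_{12}$ under every full-support distribution on
$(\X\times\Y)^t$.
\end{enumerate}
\end{fact}

These are the cited theorems applied to $f^t$. The function $f^t$ is in normal
form and its classes are the products of the classes of $f$. Hence its bounds
at the product distribution $p^t$ are $t\beta_e(p)$.

We also use one result on circuits.

\begin{fact}[\cite{HR24}]\label{fact:select}
There is a Boolean circuit of size $O(2^n+Gn^3)$ that takes a table of $2^n$
bits and $G$ addresses in $\{0,1\}^n$, and outputs the $G$ addressed bits.
\end{fact}

\section{Upper Bounds on Communication Complexity}\label{sec:upper}

Section~\ref{sub:tools} collects the basic operations, and
Section~\ref{sub:lookup} uses them to look up many addresses in a secret table
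at linear cost. Section~\ref{sub:links} distributes this cost correctly over the
links. Section~\ref{sub:asym} treats asymptotic security and is independent of
the other three.

\subsection{Preliminary Tools}\label{sub:tools}

A bit is \emph{shared} if it is the XOR of three bits, one held by each party.
We use four operations on shared data.
\begin{itemize}
\item \emph{Input}: a value known to one party becomes shared.
\item \emph{Gate}: a Boolean gate is applied to shared bits.
\item \emph{Open}: a shared bit is revealed to one party, or to all.
\item \emph{Move}: a new array of public length is formed from a shared array.
Each new entry is a specified old entry or zero, according to a rule known to
two of the parties.
\end{itemize}

A \emph{program} is a sequence of these operations and of messages sent in the
clear from one party to another. The next operation and its operands must be
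determined by the values opened to all. The \emph{outer view} of a party
consists of its input, the clear messages it sends or receives, and the values
opened to it. The values a party inputs and the rules it applies must be
functions of its outer view. Its clear messages may depend on its outer view
and on fresh coins.

\begin{lem}\label{lem:shares}
Every program can be implemented without error at the following cost on each
link: nothing for an Input, $O(1)$ bits for a Gate or an Open, and $O(1)$ bits
per bit of the old array for a Move. For each party there is one randomized map
that, on every input, generates its actual view from its outer view.
\end{lem}

This is standard, and Appendix~\ref{app:shares} gives the details. It lets us
consider only outer views when we prove privacy.

To \emph{shuffle} an array according to a distribution $D$ on permutations,
each pair of parties agrees on an independent sample from $D$, which one of
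them draws and sends to the other. The three \emph{factors} are then applied in
turn by Moves. Every party is ignorant of one factor. The inverse of the
composed permutation can later be applied to any other array of the same
length.

Call a distribution on permutations of $B$ positions \emph{$r$-mixing} if it
takes each word of length $B$ over an $r$-letter alphabet to a uniformly random
rearrangement of that word.

\begin{lem}\label{lem:mix}
There is an $r$-mixing distribution $D_{B,r}$ supported on at most $r^{2B}+1$
permutations. In a shuffle according to $D_{B,r}$, the composed permutation is
$r$-mixing even when conditioned on any two factors.
\end{lem}
\begin{proof}
Associate with $\sigma$ the vector in $\mathbb{R}^{r^{2B}}$ whose $(w,w')$
coordinate is 1 if $\sigma(w)=w'$ and 0 otherwise. By Carath\'eodory's theorem,
the average of these vectors over all $\sigma$ is a convex combination of at
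most $r^{2B}+1$ of them. The coefficients define $D_{B,r}$. The second claim
holds because composing with fixed permutations, on either side, preserves the
mixing property.
\end{proof}

For a word $w$ of length $B$ over $q$ letters, its \emph{leader} is the most
frequent letter, with ties broken in favour of the smallest. Let
$\mathrm{Sel}(w)\in\{0,1\}^B$ mark the first $\lceil B/q\rceil$ occurrences of
the leader. The next lemma is proved in Appendix~\ref{app:omitted}.

\begin{lem}\label{lem:sel}
For fixed $q$, the function $\mathrm{Sel}$ has a Boolean circuit of size
$O(B)$.
\end{lem}

\subsection{Peeling and Batched Table Lookup}\label{sub:lookup}

\begin{thm}\label{thm:lookup}
Fix $0<\eps\le1$. Let $n,m\ge1$ and $T=\lceil2^{(1+\eps)n}\rceil$. There is a
program that takes a shared table $F:\{0,1\}^n\to\{0,1\}^m$ and shared
addresses $u_1,\dots,u_T\in\{0,1\}^n$, and produces shared values
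$F(u_1),\dots,F(u_T)$. It always sends $O_\eps(T(n+m))$ bits. The distribution
of what it adds to each party's outer view does not depend on $F$ or on the
addresses.
\end{thm}

Let $k=\lceil8/\eps\rceil$, $q=2^k$ and $\ell=\lceil n/k\rceil$. After padding
with zeros, regard an address as $\ell$ letters from an alphabet of size $q$.
The program maintains a public partition of the $T$ positions into
\emph{cells}. Each cell has a public \emph{depth} $h$, and all the addresses in
a cell of depth $h$ agree in their first $h$ letters.

\medskip
\hrule
\smallskip
\noindent{\bf Algorithm 1:} Batched table lookup
\smallskip
\hrule
\begin{enumerate}
\item Shuffle the addresses according to the uniform distribution, and call the
composed permutation $\pi$. Start with one cell, of depth 0, containing all the
positions.

\item While some cell has depth less than $\ell$, take the oldest such cell
$S$. Let $h$ be its depth and $B$ its size. \emph{Peel} it as follows.
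\begin{enumerate}
\item Let $w$ be the shared word formed by the $(h+1)$st letters of the
addresses in $S$. Shuffle a copy of $w$ according to $D_{B,2q}$, and call the
composed permutation $\sigma$.
\item Compute $\sigma^{-1}(\mathrm{Sel}(\sigma(w)))$ and open it to all. It
marks a set $S'\subseteq S$ of size $\lceil B/q\rceil$.
\item Replace $S$ by two new cells, first $S'$ with depth $h+1$ and then
$S\setminus S'$ with depth $h$. Omit the second if it is empty.
\end{enumerate}

\item Take the first address of each final cell. Look up all these addresses
using $m$ copies of the circuit of Fact~\ref{fact:select}. Copy each shared
answer to every position of its cell.

\item Apply $\pi^{-1}$ to the array of answers.
\end{enumerate}
\hrule
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:lookup}]
\emph{Correctness.} Every position of $S'$ holds the leader of $w$, so a peel
preserves the stated property of the depths. All the addresses in a final cell
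are therefore equal, and every position receives the right answer.

The sizes and depths of the new cells depend only on the size and depth of $S$.
So the whole sequence of peels, including the size of every cell, is fixed in
advance. Only the positions that make up the cells can vary.

\smallskip
\emph{Privacy.} Fix a party, the table and the addresses. The party sees two
factors of each shuffle, and it sees the sets $S'$. Since all the sizes are
fixed, we may imagine that all the factors are drawn at the start,
independently of the data. Condition on those that the party sees. Then $\pi$
is uniform, each $\sigma$ is $2q$-mixing, and these permutations are
independent.

Consider one peel, conditioned also on $\pi$ and on the earlier peels. Call
$g\in\{0,1\}^B$ \emph{valid} if it marks exactly $\lceil B/q\rceil$ positions,
all of which hold the leader of $w$. The opened vector is always valid. View
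the pair $(w,g)$ as a word over $2q$ letters. The opened vector equals $g$
exactly when
\[
\sigma(w,g)\in\{(w',\mathrm{Sel}(w')):w'\text{ is a word of length }B\}.
\]
For valid $g$, the words $(w,g)$ are rearrangements of one another. By the
mixing property, $\sigma(w,g)$ has the same distribution for all of them. Hence
$S'$ is uniform among the $\lceil B/q\rceil$-subsets of the positions of $S$
that hold the leader.

This rule for choosing $S'$ does not refer to the order of the positions.
Running it on the shuffled addresses is therefore equivalent to running it on
the original addresses, with coins independent of $\pi$, and then applying
$\pi$ to all the resulting sets. Since $\pi$ is uniform, the list of final
cells is a uniformly random ordered partition with the prescribed sizes. Each
opened set is the union of a fixed subcollection of the final cells. So the
joint distribution of the opened sets does not depend on the data.

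\smallskip
\emph{Cost of steps 1, 2 and 4.} Since $\log T\le2n$, steps 1 and 4 cost
$O(T(n+m))$ bits. By Lemmas~\ref{lem:shares}--\ref{lem:sel}, peeling a cell of
size $B$ costs $O_\eps(B)$ bits, including the descriptions of the three
factors. The sum of $|S|\cdot\mathrm{depth}(S)$ over all cells starts at 0 and
never exceeds $T\ell$, and this peel raises it by at least $B/q$. Thus step 2
terminates, and the sizes of all the peeled cells add up to at most $qT\ell$.
Its cost is $O_\eps(Tn)$.

\smallskip
\emph{Cost of step 3.} We bound the number $G$ of final cells. Consider a cell
of size $B$ that has just reached depth $h<\ell$. Successive peels cut it into
pieces of depth $h+1$. After $r$ of these peels, the remainder has size
$R_r\le B(1-1/q)^r$. While $R_r\ge q$, the next piece has size at most
$2R_r/q$. After that the pieces are singletons, and there are at most
$\min\{q,B\}\le\sqrt{qB}$ of them. Using $\sqrt{1-1/q}\le1-1/(2q)$, we see that
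the square roots of the sizes of the pieces add up to at most
\[
\sqrt{2B/q}\,\sum_{r\ge0}\Bigl(1-\frac1{2q}\Bigr)^{r}+\sqrt{qB}
=(2\sqrt2+1)\sqrt{qB}\le4\sqrt q\,\sqrt B .
\]
Applying this at each of the $\ell$ depths gives
\[
G\le\sum_{S\text{ final}}\sqrt{|S|}\le(4\sqrt q)^{\ell}\sqrt T .
\]
Now $(16q)^\ell=2^{(k+4)\ell}\le16q\cdot2^{(1+4/k)n}\le16q\cdot2^{(1+\eps/2)n}$.
It follows that $G\le4\sqrt q\,2^{-\eps n/4}\,T$. Step 3 therefore uses
$O(m(2^n+Gn^3))=O_\eps(mT)$ gates. Copying the answers is local.
\end{proof}

\begin{cor}\label{cor:rate}
Fix $0<\eps\le1$ and let $F:\{0,1\}^n\to\{0,1\}^m$. Assign each input bit and
each output bit to one of the three parties. For $t\ge2^{(1+\eps)n}$, there is
a perfectly secure protocol for $t$ instances of $F$ that sends
$O_\eps(t(n+m))$ bits.
\end{cor}
\begin{proof}
Pad the batch with dummy instances to a multiple of $T$, which at most doubles
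it. Input the addresses and the table, and apply Theorem~\ref{thm:lookup} to
each block of $T$ instances. Open each real output bit to its owner.
\end{proof}

\subsection{Matching the Lower Bounds on All Links}\label{sub:links}

Corollary~\ref{cor:rate} charges every link for both inputs, which can be far
too much. Alice's input may be exponentially shorter than Bob's. Also,
$\lambda_{12}$ can be bounded while both inputs are long. The right cost of
each link is described by five parameters:
\begin{gather*}
a=\lceil\log\max_i|\X_i|\rceil,\qquad
b=\lceil\log\max_j|\Y_j|\rceil,\qquad
m=\lceil\log\max_{i,j}|\Z_{ij}|\rceil,\\
c=\lceil\log I\rceil,\qquad d=\lceil\log J\rceil .
\end{gather*}

\begin{lem}\label{lem:params}
For $f$ in normal form,
\[
a+b+m\le8\lambda_{12},\qquad b+d+m\le6\lambda_{23},\qquad
a+c+m\le6\lambda_{31}.
\]
Moreover, $2^{a+b+c+d}\le(|\X||\Y|)^2$. If $a+b\ge1$, then $m\ge1$ and
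$|\X|,|\Y|\ge2$.
\end{lem}

The proof is in Appendix~\ref{app:omitted}. We can now state the main theorem.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. For every
$f:\X\times\Y\to\Z$ in normal form and every $t\ge(|\X||\Y|)^3$, there is a
perfectly secure protocol $\Pi$ for $f^t$ that always sends at most
$Ct\lambda_e$ bits on link $e$, for all $e\in\{12,23,31\}$.

If $f$ is connected, then under every full-support input distribution and for
every link $e$,
\[
H(M_e^{\Pi})\le C\,\inf_{\Pi'}H(M_e^{\Pi'}),
\]
where $\Pi'$ ranges over the perfectly secure protocols for $f^t$.
\end{thm}

\begin{proof}
The second statement follows from the first and Fact~\ref{fact:lb}. For the
first, Lemma~\ref{lem:params} shows that it suffices to achieve the costs
\begin{equation}\label{eq:budget}
O(t(a+b+m)),\qquad O(t(b+d+m)),\qquad O(t(a+c+m))
\end{equation}
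on links 12, 23 and 31 respectively. If $a=b=0$, the output determines both
inputs, and Alice and Bob simply send them to Charlie. So assume $a+b\ge1$.

Encode $x$ as $(i,\xi)$, where the $c$-bit string $i$ names its class and the
$a$-bit string $\xi$ names it within the class. Likewise encode $y$ as
$(j,\eta)$, using $d$ and $b$ bits. Let $g(i,j,\xi,\eta)\in\{0,1\}^m$ be the
index of $f(x,y)$ in $\Z_{ij}$, and let $g$ be zero on invalid encodings. The
output $f(x,y)$ and the triple $(i,j,g(i,j,\xi,\eta))$ determine each other.

Let $n=\min\{a+b,\,b+d,\,a+c\}$, which is at least 1 by
Lemma~\ref{lem:params}. Exchanging Alice and Bob exchanges $(a,c)$ with
$(b,d)$. We may therefore assume that one of the following two cases holds. In
each case, we divide the fields other than $j$ into an $n$-bit \emph{address}
and a $\kappa$-bit \emph{key}.
\begin{center}
\begin{tabular}{llccc}
\toprule
&condition&address&key&owner of the key\\
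\midrule
Case I&$n=a+c$&$(i,\xi)$&$\eta$, with $\kappa=b$&Bob\\
Case II&$n=a+b$ and $c\le d$&$(\xi,\eta)$&$i$, with $\kappa=c$&Charlie\\
\bottomrule
\end{tabular}
\end{center}
Put $T=\lceil2^{5n/4}\rceil$ and $T'=2^\kappa T$. In both cases
$d+\kappa+n=a+b+c+d$. By Lemma~\ref{lem:params},
\begin{equation}\label{eq:batch}
2^dT'\le2(|\X||\Y|)^{5/2}\le(|\X||\Y|)^3\le t .
\end{equation}
The protocol is the following program.
\begin{enumerate}
\item For every instance, Alice sends $i$ and Bob sends $j$ to Charlie. The
owner now knows $j$ and the key of every instance. The addresses are input as
shared values.

\item Bob and Charlie Move the addresses into exactly
$\lfloor t/T'\rfloor+2^d$ \emph{chunks} of length $T'$, so that the instances in
each chunk have the same $j$. They use a fixed rule that depends only on the
values of $j$, and they fill unused positions with dummies. There are enough
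chunks, because each value of $j$ needs at most one partly filled chunk.

\item Each chunk is extended by $T'$ more dummies and viewed as
$2^{\kappa+1}$ \emph{blocks} of length $T$. By a fixed rule, the owner chooses
a permutation $\tau$ of the extended chunk after which the real instances in
each block have the same key. This needs at most $2^\kappa$ full blocks and
$2^\kappa$ partly filled ones. The owner draws a uniform permutation $\tau_1$.
It sends $\tau_1$ to one of the other two parties and
$\tau_2=\tau\tau_1^{-1}$ to the other. Two Moves apply $\tau_1$ and then
$\tau_2$.

\item For each block, the owner inputs the table obtained from $g$ by fixing
the block's $j$ and key. It inputs the zero table if the block contains only
dummies. The parties run Algorithm~1 on the block with $\eps=1/4$.

\item The Moves of steps 3 and 2 are reversed on the answers, and the dummies
are discarded. The $t$ remaining answers are opened to Charlie, who decodes the
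outputs.
\end{enumerate}
Correctness follows from Theorem~\ref{thm:lookup}.

\smallskip
\emph{Privacy.} The numbers and sizes of the chunks and blocks do not depend on
the inputs. What Charlie learns in steps 1 and 5 is a function of his output.
The owner's permutations $\tau$ are functions of Bob's input in Case~I, and of
Charlie's output in Case~II. Each of the other two parties sees just one of
$\tau_1,\tau_2$ for each chunk, and these are independent and uniform whatever
the inputs. Conditioned on everything before it, each run of Algorithm~1 adds
to a party's outer view a sample from a fixed distribution. So the distribution
of each outer view depends only on that party's input and output.
Lemma~\ref{lem:shares} now gives perfect security.

\smallskip
\emph{Cost.} By \eqref{eq:batch}, the blocks have at most $4t$ positions in
all. The Moves, the lookups and the openings therefore cost $O(t(n+m))$ bits on
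each link. This is within \eqref{eq:budget} by the choice of $n$. Step 1 adds
$tc$ bits to link 31 and $td$ bits to link 23. The descriptions of $\tau_1$ and
$\tau_2$ add $O(t\log(2T'))=O(t(\kappa+n))$ bits, and only to the owner's two
links. In Case~I these are links 12 and 23, and $\kappa=b$. In Case~II they are
links 31 and 23, and $\kappa=c\le d$. In both cases \eqref{eq:budget} holds.
\end{proof}

\subsection{Asymptotic Security and an Additive Gap}\label{sub:asym}

We now turn to the relaxed notion of security mentioned in \cite{DPP14} and
developed in \cite{DPP16}. The inputs $(X^t,Y^t)$ are $t$ independent samples
from a full-support product distribution $p=p_Xp_Y$, and $Z^t=f^t(X^t,Y^t)$. A
sequence of protocols is \emph{asymptotically secure} if the probability that
Charlie's output differs from $Z^t$ tends to 0 as $t\to\infty$, and so do
\[
I(M_1;Y^t|X^t),\qquad I(M_2;X^t|Y^t),\qquad I(M_3;X^t,Y^t|Z^t).
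\]
A triple $(R_{12},R_{23},R_{31})$ is \emph{achievable} if some such sequence
sends, in expectation, at most $tR_e+o(t)$ bits on each link $e$.

\begin{thm}\label{thm:asym}
Let $f$ be in normal form, let $p=p_Xp_Y$ have full support, and put
$\mu=\log|\Z|$. Every achievable triple satisfies
\[
R_{12}\ge H(X,Y|Z),\qquad R_{23}\ge H(Y),\qquad R_{31}\ge H(X).
\]
The triple
\[
R_{12}=H(X,Y)+\mu,\qquad R_{23}=H(Y)+2\mu,\qquad R_{31}=H(X)+2\mu
\]
is achievable, with zero error and with perfect privacy against Alice and
against Bob. The two triples differ by at most $2\mu$ on each link.
\end{thm}

The proof is in Appendix~\ref{app:asym}. In this model Charlie already knows
the histogram of the input pairs approximately, and $o(t)$ dummies hide the
rest of it. He can therefore be shown all the pairs in a secret order, and he
evaluates $f$ on them in the clear. Only the outputs have to be put back in
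order securely.

\section{Upper Bounds on Randomness}

The same protocols are nearly optimal in randomness.

\begin{thm}\label{thm:rand}
Let $f$ be in normal form.
\begin{enumerate}
\item Suppose $f$ is connected and $t\ge(|\X||\Y|)^3$. Under every full-support
input distribution, the randomness of the protocol of Theorem~\ref{thm:main} is
within a universal constant factor of that of any perfectly secure protocol for
$f^t$.
\item In the setting of Theorem~\ref{thm:asym}, every asymptotically secure
sequence has $\rho\ge tH(X,Y|Z)-o(t)$. The protocols of that theorem have
$\rho\le t(H(X,Y)+2\mu)+o(t)$.
\end{enumerate}
\end{thm}
\begin{proof}
The randomness of an error-free protocol is at most its total communication.
For connected $f$ we have $c=d=0$, so by \eqref{eq:budget} and
Lemma~\ref{lem:params} the total is $O(t(a+b+m))=O(t\lambda_{12})$. The first
part now follows from Fact~\ref{fact:lb}. The second part is proved together
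with Theorem~\ref{thm:asym} in Appendix~\ref{app:asym}.
\end{proof}

\section{Application to Specific Functions}

\paragraph{Boolean Functions.}
Let $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ have distinct rows and distinct
columns, as almost all such functions do. With perfect security, its amortized
cost is $\Theta(n)$ on each link, and so is its amortized randomness. With
uniform inputs and asymptotic security, the least rate lies in $[n,n+2]$ on
each of Charlie's links and in $[2n-1,2n+1]$ on the Alice--Bob link. The three
upper ends are achieved together.

This bears on the problem, posed in \cite{DPP14}, of making Charlie's
communication significantly exceed the input length for a Boolean function. An
argument that survives amortization cannot give a superlinear bound. An
argument that also applies to asymptotic security with independent inputs
cannot give more than $2n+4$.

\paragraph{Functions with Unequal Links.}
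Suppose $f$ is Boolean and in normal form, Alice has $k$ bits, and Bob has
$n\gg k$ bits. Theorem~\ref{thm:main} uses $O(k)$ bits per instance between
Alice and Charlie, while keeping Bob's two links at $O(n)$. All three costs are
optimal up to a constant factor.

For a function that is not connected, Theorem~\ref{thm:main} compares
worst-case costs, and one cannot ask for a distribution-free entropy bound in
their place. For the {\sc controlled-erasure} function of \cite{DPP14}, the
optimal entropy rate of $M_{31}$ tends to 0 with the probability that Alice's
bit is 1.

\paragraph{Secure Computation versus Secret Sharing.}
In a correlated multi-secret sharing scheme, a dealer who knows all the inputs
produces three shares in place of the three transcripts. It was shown in
\cite{DPP14} that a dealer can do strictly better than any protocol for
{\sc and}. The bounds $\beta_e(p)$ also hold for shares
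\cite[Appendix C]{DPP14}, and a scheme for one full-support input distribution
is a scheme for all of them. So in a scheme for $f^t$, the share on link $e$
needs an alphabet of size at least $2^{t\lambda_e}$. By Theorem~\ref{thm:main},
the dealer's amortized advantage in length is at most the factor $C$, for every
deterministic function.

\paragraph{Open Problems.}
Can the factor $C$ be replaced by $1+o(1)$ for Boolean functions with long
inputs, while keeping perfect security? Can linear cost be reached with batches
much smaller than the truth table? Finally, Lemma~\ref{lem:mix} gives no
efficient way to construct or sample $D_{B,r}$. It would be useful to have an
explicit, exactly mixing family with descriptions of $O(B)$ bits.

\appendix

\section{Computing on Shares: More Details}\label{app:shares}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
Arithmetic is modulo 2. We write $P,Q,R$ for the three parties in some order,
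and $u_P$ for $P$'s share of $u$. All the masks below are fresh and uniform.

\emph{Input.} The party takes the value as its share, and the others take zero.

\emph{Gate.} XOR and NOT are local. For AND we have $uv=\sum_{P,Q}u_Pv_Q$, and
the terms with $P=Q$ are local. Each term with $P\ne Q$ is handled with a
multiplication triple \cite{Bea91}. Party $R$ draws bits $\alpha,\beta,\gamma$.
It sends $(\alpha,\gamma)$ to $P$ and $(\beta,\alpha\beta+\gamma)$ to $Q$. Then
$P$ sends $u_P+\alpha$ to $Q$, and $Q$ sends $v_Q+\beta$ to $P$. Now $P$ can
compute $\alpha(v_Q+\beta)+\gamma$ and $Q$ can compute
$(u_P+\alpha)v_Q+\alpha\beta+\gamma$. These two bits add up to $u_Pv_Q$.

\emph{Open to $R$.} Party $P$ sends a mask $r$ to $Q$. They send $u_P+r$ and
$u_Q+r$ to $R$. To open a bit to all, do this once for each party.

\emph{Move, with the rule known to $P$ and $Q$.} Party $R$ draws a mask $r$ as
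long as its share $u_R$ of the array. It sends $r$ to $P$ and $u_R+r$ to $Q$.
Each of them adds the received string to its own share and applies the rule.
The share of $R$ in the new array is zero.

Correctness and the costs are immediate. The shared values, and hence the outer
views, do not depend on the masks. Condition on all the outer views and on
everything that precedes a given operation. The bits that any one party draws
or receives in this operation are independent and uniform, with one exception.
When a bit is opened to that party, the two bits it receives are uniform
subject to their sum, which equals the opened value plus its own share. The
party's shares and outgoing messages are functions of its view so far. Its view
can therefore be generated from its outer view, one operation at a time.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:upper}}\label{app:omitted}

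\begin{proof}[Proof of Lemma~\ref{lem:sel}]
Place the positions at the leaves of a complete binary tree with fewer than
$2B$ leaves, leaving the extra leaves empty. For each of the $q$ letters,
compute from the bottom up its number of occurrences below every node. Compare
the counts at the root to find the leader. At the root, give the leader the
\emph{quota} $\lceil B/q\rceil$, and give every other letter the quota 0.

Now work from the top down, separately for each letter. A node passes to its
left child the smaller of its quota and that child's count, and passes the rest
to its right child. A quota never exceeds the count at the same node. A
position is marked if some letter has quota 1 there.

At height $h$, counts and quotas have at most $h+1$ bits, so a node needs
$O(h+1)$ gates per letter. There are at most $2B/2^h$ nodes at that height. For
fixed $q$, the total is $O(B\sum_h(h+1)2^{-h})=O(B)$.
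\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:params}]
Let $p$ have full support. The class $i(X)$ is a function of $X$ and also of
$Z$, and $RI(X;Z)=I(X;Z|i(X))$. Similarly $RI(Y;Z)=I(Y;Z|j(Y))$. Hence
\begin{align*}
\beta_{31}(p)&\ge H(X|Y),\\
\beta_{31}(p)&\ge I(Y;Z|j(Y))+H(Z|Y)=H(Z|j(Y)),\\
\beta_{12}(p)&\ge I(X;Z|i(X))+H(X|Z)=H(X|i(X)).
\end{align*}
The right-hand sides are continuous on the whole probability simplex. When we
take the supremum over $p$, we may therefore evaluate them at any distribution,
with or without full support.

In the first line, take $p$ uniform. In the second, take $p$ supported on
$\X_i\times\Y_j$ with $Z$ uniform on $\Z_{ij}$. In the third, take $X$ uniform
on $\X_i$. This gives
\[
\lambda_{31}\ge\log|\X|,\qquad
\lambda_{31}\ge\log\max_{i,j}|\Z_{ij}|,\qquad
\lambda_{12}\ge\log\max_i|\X_i| .
\]
Since $\lceil\log N\rceil\le2\log N$ for every integer $N\ge1$, each of $a,c,m$
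is at most $2\lambda_{31}$, and $a\le2\lambda_{12}$. By symmetry, each of
$b,d,m$ is at most $2\lambda_{23}$, and $b\le2\lambda_{12}$. Together with
$m\le a+b$, these give the three inequalities.

Next let $N=\max_i|\X_i|$, so that $N+I-1\le|\X|$. Then
\[
2^{a+c}\le(2N-1)(2I-1)\le(N+I-1)^2\le|\X|^2,
\]
and likewise $2^{b+d}\le|\Y|^2$.

Finally, suppose $a\ge1$; the case $b\ge1$ is symmetric. Some row class
contains two distinct rows, and they differ in some column. So $m\ge1$ and
$|\X|\ge2$. If $|\Y|$ were 1, normal form would make $f$ injective, and every
row class would be a singleton. So $|\Y|\ge2$.
\end{proof}

\section{Proofs for Asymptotic Security}\label{app:asym}

We prove Theorem~\ref{thm:asym} and the second part of Theorem~\ref{thm:rand}.
Throughout, $f$ and $p$ are fixed, $t$ is large, and implied constants may
depend on $f$ and $p$.

\subsection{The Protocol}

Let $\mathcal S=\X\times\Y$ and $K=\lceil t^{3/4}\rceil$. Let $N_s$ be the
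number of occurrences of $s\in\mathcal S$ among the $t$ input pairs. Call the
input \emph{typical} if $|N_s-tp(s)|\le t^{2/3}$ for every $s$. By Hoeffding's
inequality, the probability $\delta$ of an atypical input is at most
$2|\mathcal S|\exp(-2t^{1/3})$.

Call a word over $\mathcal S$ \emph{balanced} if each $s$ occurs between
$tp(s)-2K$ and $tp(s)+2K$ times. A balanced word of length $t'$ has probability
at least $2^{-tH(X,Y)-O(K)}$ under $p^{t'}$. So there is an integer
$L=2^{tH(X,Y)+O(K)}$ that bounds the number of balanced words of any one
length. Write $A(w)$ for the number of rearrangements of a word $w$. Then
$A(w)\le L$ when $w$ is balanced.

\begin{lem}\label{lem:list}
For large $t$ and every length $t'$, there is a list of $t^4L$ permutations of
$t'$ positions with the following property. For every balanced word $w$ of
length $t'$ and every rearrangement $w'$ of it, at most a fraction
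$(1+1/t)/A(w)$ of the list takes $w$ to $w'$.
\end{lem}
\begin{proof}
Choose the permutations independently and uniformly. For a given pair $(w,w')$,
the expected number that take $w$ to $w'$ is $t^4L/A(w)\ge t^4$. By the
Chernoff bound, this number exceeds its mean by a factor $1+1/t$ with
probability at most $\exp(-t^2/3)$. There are at most $L^2=2^{O(t)}$ pairs, so
some list works for all of them.
\end{proof}

Fix such lists, and identify $\Z$ with the cyclic group of order $|\Z|$.

\medskip
\hrule
\smallskip
\noindent{\bf Algorithm 2:} Evaluation in a secret order
\smallskip
\hrule
\begin{enumerate}
\item Alice draws independent uniform numbers $\Delta_s\in\{0,\dots,K-1\}$ for
$s\in\mathcal S$, and sets $t'=t+\sum_s\Delta_s$. She draws $\pi$ uniformly
from the list for length $t'$, and $r$ uniformly from $\Z^t$. She sends
$\Delta$, the index of $\pi$, and $r$ to Bob.

\item Let $W\in\mathcal S^{t'}$ consist of the $t$ input pairs followed, in a
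fixed order, by $\Delta_s$ copies of each $s$. Let $W'=\pi(W)$. Alice sends
Charlie $t'$ and the $\X$-coordinates of $W'$, using a Shannon code for
$p_X^{t'}$. Bob does the same for the $\Y$-coordinates, using $p_Y^{t'}$.

\item Charlie computes $z'=f^{t'}(W')$ and draws $u$ uniformly from $\Z^{t'}$.
He sends $u$ to Alice and $z'-u$ to Bob.

\item Alice and Bob each apply $\pi^{-1}$ to the received word and keep its
first $t$ entries. Alice adds $r$ and Bob subtracts $r$. They send the results
to Charlie, who outputs their sum.
\end{enumerate}
\hrule
\medskip

The output is always $Z^t$.

\paragraph{Cost.}
Link 12 carries $\log L+t\mu+O(\log t)$ bits. Alice's codeword in step 2 has
length $-\log p_X^t(X^t)+O(K)$, because the length of a Shannon codeword does
not change when the word is permuted. Its expectation is $tH(X)+o(t)$, and
similarly for Bob. Steps 3 and 4 add $2t\mu+o(t)$ bits to each of Charlie's
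links. These are the claimed rates. The only random choices are
$\Delta,\pi,r,u$, so $\rho\le t(H(X,Y)+2\mu)+o(t)$.

\paragraph{Privacy.}
Apart from her input, Alice's view is determined by $(\Delta,\pi,r,u)$. Apart
from his input, Bob's view is determined by $(\Delta,\pi,r,z'-u)$. Each of
these tuples is independent of the inputs, so privacy against both is perfect.

Charlie sees $W'$, his own choice $u$, and the two messages of step 4. Given
the inputs, $W'$ and $u$, the mask $r$ makes these two messages uniform subject
to having sum $Z^t$. Write $U=(X^t,Y^t)$, and let $N'=N+\Delta$ be the vector
of letter counts of $W'$. Since $Z^t$ is a function of $U$,
\begin{equation}\label{eq:leak}
I(M_3;U|Z^t)=I(W';U|Z^t)\le I(W';U)=I(N';U)+I(W';U|N').
\end{equation}

On typical inputs, $N'_s$ lies in a fixed set of at most $K+2t^{2/3}+1$
integers, and it always lies in a set of $t+K$ integers. With $H_2$ denoting
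binary entropy, the first term of \eqref{eq:leak} is
\[
H(N')-H(\Delta)\le
|\mathcal S|\Bigl(H_2(\delta)+\log\frac{K+2t^{2/3}+1}{K}
+\delta\log(t+K)\Bigr)\longrightarrow0 .
\]

For the second term, note that $A(W)$ is a function of $N'$, and that
$H(W'|N')\le\mathbb E\log A(W)$. Given $U$ and $N'$, the word $W$ is determined
and $\pi$ is uniform on its list. If $U$ is typical, then $W$ is balanced, and
by Lemma~\ref{lem:list} the conditional entropy of $W'$ is at least
$\log A(W)-\log(1+1/t)$. Since $\log A(W)=O(t)$ always,
\[
I(W';U|N')\le\log(1+1/t)+O(\delta t)\longrightarrow0 .
\]
This completes the proof of achievability.

\subsection{The Lower Bounds}

The argument is an approximate form of the cut-set lemma of \cite{DPP14}; see
also \cite{DPP16}. Consider an asymptotically secure sequence. Let $\hat Z^t$
be Charlie's output and let $\gamma=\Pr[\hat Z^t\ne Z^t]$. We first show that
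\begin{equation}\label{eq:cut}
H(X^t|M_1)=o(t),\qquad H(Y^t|M_2)=o(t).
\end{equation}

Regard Bob and Charlie together as one party. Then $M_1$ is the transcript of a
two-party protocol with independent inputs and coins. So $X^t$ and
$(Y^t,\hat Z^t)$ are independent given $M_1$. Put $\theta_i=I(M_1;Y_i)$. The
$Y_i$ are independent of one another and of $X^t$, so
\[
\sum_i\theta_i\le I(M_1;Y^t)\le I(M_1;Y^t|X^t)\longrightarrow0 .
\]

Let $X_i'$ be a fresh sample from the distribution of $X_i$ given $M_1$. Then
$(X'_i,Y_i,\hat Z_i)$ has the same distribution as $(X_i,Y_i,\hat Z_i)$, and
hence
\[
\Pr[f(X_i,Y_i)\ne f(X_i',Y_i)]\le2\gamma .
\]
Let $p_{\min}=\min_yp_Y(y)$. If $Y_i$ were independent of $(X_i,X_i')$, this
probability would be at least $p_{\min}\Pr[X_i\ne X'_i]$, because distinct rows
of $f$ differ in some column. In fact $I(X_i,X'_i;Y_i)\le\theta_i$ by data
processing, so Pinsker's inequality gives
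\[
p_{\min}\Pr[X_i\ne X_i']\le2\gamma+\sqrt{\theta_i}.
\]
The right-hand side tends to 0 uniformly in $i$. By Fano's inequality,
\[
H(X^t|M_1)\le\sum_iH(X_i|M_1)\le\sum_iH(X_i|X'_i)=o(t).
\]
The second half of \eqref{eq:cut} is symmetric.

Independence of the inputs and privacy against Bob give
$I(X^t;M_{12})\le I(X^t;M_2|Y^t)=o(1)$. Together with \eqref{eq:cut}, this
yields
\[
H(M_{31})\ge H(X^t|M_{12})-H(X^t|M_1)=tH(X)-o(t).
\]
By symmetry, $H(M_{23})\ge tH(Y)-o(t)$. Privacy against Charlie and
\eqref{eq:cut} give
\[
H(M_{12})\ge H(X^t,Y^t|M_3)-H(X^t,Y^t|M_3,M_{12})\ge tH(X,Y|Z)-o(t).
\]
The entropy of a transcript is at most its expected length
\cite[Appendix B]{DPP14}, so the bounds on the rates follow.

Finally, $I(M_{12};X^t,Y^t)=I(M_{12};X^t)+I(M_{12};Y^t|X^t)=o(1)$. Therefore
\[
\rho\ge H(M_{12}|X^t,Y^t)\ge tH(X,Y|Z)-o(t),
\]
which is the lower bound in the second part of Theorem~\ref{thm:rand}. \qed

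\end{document}
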